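# An exact tail bound for the $L_p$ norm of a square Gaussian process, with a criterion for the covariance function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact maximum of the probability that the $L_p(\mathbb T)$ norm, $p\ge1$, of a square Gaussian process with given variances exceeds a high level. It is the tail of the chi-square law with one degree of freedom. The range of admissible levels is asymptotically optimal as $p\to\infty$. The result is applied to testing hypotheses about a covariance function.

## 1 Introduction

We study the distribution of the $L_p$ norm of a square Gaussian process $Y=\{Y(t),t\in\mathbb T\}$. The motivating example is the deviation of the correlogram
$$\hat\rho(\tau)=\frac1T\int_0^TX(t+\tau)X(t)\,dt$$
from the covariance function $\rho(\tau)$ of a stationary Gaussian process $X$. Put
$$C_p=\int_{\mathbb T}\bigl(\mathbf EY^2(t)\bigr)^{p/2}d\mu(t),\qquad 
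\pi_p(v)=P\Bigl\{\int_{\mathbb T}|Y(t)|^p\,d\mu(t)>C_p\bigl(v/\sqrt2\bigr)^p\Bigr\}.$$
In this notation, the main theorem of Kozachenko and Troshki [9] reads
$$\pi_p(v)\le2\sqrt{1+v}\,e^{-v/2}\quad\text{for } v\ge p+\sqrt{p^2+2p}.\tag{1}$$

Square Gaussian variables and correlograms are treated in the book [5]. For a single quadratic form, extremal tails were studied by Székely and Bakirov [13] under a constraint on the trace, and by Hallman [7] under constraints on matrix norms. A sharp scalar Hanson–Wright inequality is given in [11]. Sharp moment comparisons for Gaussian chaoses can be found in [8] and [6]. For quadratic forms with values in $L_p$ or in a Banach space, see Adamczak, Latała and Meller [1] and Bednorz, Martynek and Meller [3]. Their estimates use finer parameters than $C_p$, but they have unspecified constants in the exponent.

Our aim is to replace the right-hand side of (1) with the smallest possible one. Let $\xi$ be a standard normal variable and
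$$G(v)=P\{\xi^2>1+v\}\sim\sqrt{\frac2{\pi ev}}\,e^{-v/2},\qquad v\to\infty .$$
We prove that
$$\max_Y\pi_p(v)=G(v)\quad\text{for all } p\ge1,\ \ v\ge2p+K_0\sqrt{p\ln(2p)},$$
where $K_0$ is an absolute constant. Thus (1) exceeds the optimal bound by a factor asymptotic to $\sqrt{2\pi e}\,v$. For $p\ge3$ the equality fails at $v=2p-3$, so the leading term $2p$ is optimal too. We also improve (1) at every point of its range.

Section 2 contains definitions and two lemmas. The exact estimate is proved in Section 3, and Section 4 gives the resulting criterion.

## 2 Some facts about square Gaussian variables and Gaussian measure

**Definition 1** ([5]). Let $\Xi$ be a jointly Gaussian centered family. The space $SG_\Xi(\Omega)$ consists of the centered quadratic forms in finitely many elements of $\Xi$ and of their mean square limits. A process is *square Gaussian* if all its values belong to $SG_\Xi(\Omega)$.

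Throughout, $\{\mathbb T,\mathfrak A,\mu\}$ is a $\sigma$-finite measure space, and $Y$ is a measurable square Gaussian process with $0<C_p<\infty$.

Let $g$ be a standard Gaussian vector in $\mathbb R^n$, with law $\gamma$. For a symmetric matrix $A$ with operator norm $\|A\|$, put $Q_A(z)=\langle Az,z\rangle-\operatorname{tr}A$. We call $A$ *normalized* if $\operatorname{tr}A^2=1$, that is, $\mathbf EQ_A^2(g)=2$.

The cumulant of $Q_A(g)$ of order $j\ge2$ equals $2^{j-1}(j-1)!\operatorname{tr}A^j$. For $\operatorname{tr}A^2\le1$ this gives two well-known bounds (for the second, see also [8, Corollary 7.36]):
$$\ln\mathbf Ee^{sQ_A(g)}\le\frac{s^2}{1-2|s|\,\|A\|},\qquad 2|s|\,\|A\|<1,\tag{2}$$
$$\mathbf EQ_A^k(g)\le m_k:=\mathbf E(\xi^2-1)^k,\qquad k=2,4,6,\dots\tag{3}$$
For normalized $A$, inequality (2) also controls $|Ag|^2=Q_{A^2}(g)+1$.

Given a finite family of normalized matrices $A_t$, with the uniform probability $\nu$ on the index set, put
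$$F(z)=\Bigl(\int|Q_{A_t}(z)|^p\,d\nu(t)\Bigr)^{1/p}.\tag{4}$$
This function is even in $z$ and nondecreasing in $p$.

**Lemma 1.** *Fix $p$ and $v$. If $P\{F(g)>v\}\le\beta$ for all $n$ and all functions (4), then $\pi_p(v)\le\beta$ for every $Y$.*

*Proof.* Put $d\mu_1=C_p^{-1}(\mathbf EY^2(t))^{p/2}d\mu$ and $\tilde Y(t)=\sqrt2\,Y(t)/\sqrt{\mathbf EY^2(t)}$. Points of zero variance can be discarded by Fubini's theorem. Then $\pi_p(v)=P\{\int|\tilde Y|^pd\mu_1>v^p\}$.

Take independent points $t_1,t_2,\dots$ with law $\mu_1$, independent of $Y$. By the strong law of large numbers, $m^{-1}\sum_{i\le m}|\tilde Y(t_i)|^p\to\int|\tilde Y|^pd\mu_1$ almost surely. For fixed $t_1,\dots,t_m$, the vector $(\tilde Y(t_i))$ is a limit in law of vectors $(Q_{A_i}(g))$ with normalized $A_i$. An upper bound for the probability of the open set $(v^p,\infty)$ is preserved under both limits. ∎

Write $H(s)=P\{\xi>s\}$ and $U^\tau=\{z:\operatorname{dist}(z,U)<\tau\}$.

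**Theorem 1** (Gaussian isoperimetric inequality, [4, 12]). *If $U$ is a Borel set and $\gamma(U)\ge H(s)$, then $\gamma(U^\tau)\ge H(s-\tau)$ for all $\tau>0$.*

We need a version for symmetric sets. It is motivated by the theorem of Barchiesi and Julin [2] that strips minimize Gaussian perimeter among symmetric sets of measure close to one. The following weaker statement suffices, and it uses only Theorem 1.

**Lemma 2.** *Let $r\ge2$, $0<\tau\le r/6$, and let $\omega$ be a unit vector. If $U=-U$ is a Borel set with $\gamma(U)\ge2H(r)$, then*
$$2H(r-\tau)\le\gamma(U^\tau)+\frac{26\tau}r\,\gamma\bigl(U^\tau\cap\{|\langle\omega,z\rangle|\le r/2\}\bigr).$$

*Proof.* Intersecting $U$ with a centered ball if necessary, we may assume that $\gamma(U)=2H(r)$.

The normal hazard rate $h=-(\ln H)'$ satisfies $h(s)\ge s$ and $0<h'<1$. Hence $H(r-1/r)\ge2H(r)$, and the derivative in $s$ of $\ln(H(s-\tau)/H(s))$ lies in $[0,\tau]$. Put $k=H(r-\tau)/H(r)$. By Theorem 1, passing to the $\tau$-neighborhood multiplies the measure of a set by at least $k$ if that measure is at most $H(r)$. It multiplies it by at least $ke^{-\tau/r}$ if that measure is at most $2H(r)$.

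Let $x=\langle\omega,z\rangle$ and $a\in[r/4,r/3]$. Split $U$ into the parts $U_+,U_-,U_0$ on which $x>a$, $x<-a$ and $|x|\le a$. By symmetry $\gamma(U_\pm)\le H(r)$, so
$$2H(r-\tau)=k\gamma(U)\le\gamma(U_+^\tau)+\gamma(U_-^\tau)+e^{\tau/r}\gamma(U_0^\tau).$$
The sets $U_+^\tau$ and $U_-^\tau$ are disjoint, and they meet $U_0^\tau$ only where $\bigl||x|-a\bigr|<\tau$. Also $U_0^\tau\subset\{|x|\le r/2\}$. Therefore the right-hand side is at most
$$\gamma(U^\tau)+\gamma\bigl(U^\tau\cap\{||x|-a|<\tau\}\bigr)+\frac{2\tau}r\gamma\bigl(U^\tau\cap\{|x|\le r/2\}\bigr).$$
The average of the middle term over $a$ is at most $(24\tau/r)\,\gamma(U^\tau\cap\{|x|\le r/2\})$. ∎

## 3 The exact estimate for the $L_p(\mathbb T)$ norm

**Theorem 2.** *There are absolute constants $K_0$ and $v_0$ such that, for every $p\ge1$ and every measurable square Gaussian process with $0<C_p<\infty$,*
$$\pi_p(v)\le G(v)\quad\text{for } v\ge2p+K_0\sqrt{p\ln(2p)}.\tag{5}$$
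*Equality holds for $Y(t)=f(t)(\xi^2-1)$, where $f$ is any nonzero element of $L_p(\mathbb T)$. Moreover,*
$$\pi_p(v)\le3G(v)\quad\text{for } v\ge\max\{2p,v_0\},\tag{6}$$
$$\pi_p(v)\le\inf_{k\ge p,\ k\text{ even}}m_kv^{-k}\le2e^{-v/2}\quad\text{for } v\ge2p.\tag{7}$$
*The first inequality in (7) holds for all $v>0$.*

*Proof.* The assertion about equality is immediate. By Lemma 1, it suffices to bound $\gamma(U)$, where $U=\{F>v\}$ and $F$ is given by (4).

We estimate one functional of $F$ from above by convexity and from below by isoperimetry. Both estimates are exact for the extremal process. We show that they are incompatible for any other family with $\gamma(U)\ge G(v)$.

In Steps 1–6, $v$ exceeds a sufficiently large absolute constant. The letter $K$ denotes absolute constants, and $o(1)$ depends only on $v$.

**Step 1. The functional.** Put
$$r=\sqrt{v+1},\qquad b=2r/v,\qquad L=\sqrt{\ln v},$$
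so that $G(v)=2H(r)$. Let $v/2-L\sqrt v\le q\le v/2$ and $c=bq$. Then $0\le r-c\le2L+1$. For a function $f$ on $\mathbb R^n$, define
$$f^*(z)=\sup_ye^{-b|y|}|f(z+y)|.$$
This is a multiplicative form of the infimum convolution, a standard tool in concentration of measure (see [10]).

The function $e^{-bs}(s^2-1)$ increases on $[0,r]$ and decreases afterwards. Therefore
$$u(x):=\sup_{\tau\ge0}e^{-b\tau}\bigl((|x|+\tau)^2-1\bigr)=\begin{cases}ve^{-b(r-|x|)},&|x|\le r,\\ x^2-1,&|x|\ge r.\end{cases}$$
The function $u$ increases with $|x|$, and $v/8\le u(x)\le ve^{b(|x|-r)}$. Put
$$\ell=(ve^{-3bL})^{q/2},\qquad\varphi(s)=(s_+^{q/2}-\ell)_+,\qquad\Phi=\varphi^2,$$
$$M=\mathbf E\Phi(u(\xi)),\qquad B=v^qe^{c^2/2-cr}.$$
Both $\varphi$ and $\Phi$ are convex and nondecreasing, and $\varphi(u(x))=0$ for $|x|\le r-3L$. Our functional is $\mathbf E\Phi(F^*(g))$.

For every interval $I$,
$$\mathbf E\bigl[v^qe^{c(\xi-r)};\ \xi\in I\bigr]=B\,P\{\xi+c\in I\}.\tag{8}$$
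Hence $\mathbf Eu^q(\xi)\le2B$. For $r-3L+1\le|x|\le r$ we have $\Phi(u(x))\ge(1-e^{-c/2})^2u^q(x)$, so (8) gives $M\ge(1-o(1))B$. Thus
$$M\le\mathbf Eu^q(\xi)\le2B\le3M,\qquad \mathbf E[u^q(\xi);|\xi|>r]\le2Me^{-(r-c)^2/2}.\tag{9}$$

**Step 2. One quadratic form.** Let $A$ be normalized, $\lambda=\|A\|$ and $d=1-\lambda^{q/2}$. We claim that
$$\mathbf E\Phi(Q_A^*(g))\le(1-d/2)M.\tag{10}$$
Changing the sign of $A$ if necessary, choose a unit vector $\omega$ with $A\omega=\lambda\omega$. Put
$$x=\langle\omega,g\rangle,\quad D=A-\lambda\omega\omega^{\mathsf T},\quad\sigma^2=\operatorname{tr}D^2=1-\lambda^2,\quad Z=Q_D(g),\quad\alpha=e^{-b(r-|x|)_+}.$$

*Case $\sigma\le10^{-3}$.* First we show that, for every real $m$,
$$\sup_{\tau\ge0}e^{-b\tau}\bigl((|x|+\tau)^2-1+m\bigr)\le u(x)+\alpha m+\min\{m^2,|m|\}.\tag{11}$$
For $|m|\ge1$ this holds because the left-hand side is at most $u(x)+m_+$. For $|m|<1$ the supremum is attained at $\tau_m=(s_m-|x|)_+$, where $s_m=\bigl(1+\sqrt{1+b^2(1-m)}\bigr)/b$. We have $s_0=r$ and $|s_m-r|\le b|m|/2$. So the supremum is at most $u(x)+me^{-b\tau_m}\le u(x)+\alpha m+b^2m^2/2$, which proves (11).

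The variables $N=Z+2|Dg|^2$ and $R=|Z|+2|Dg|^2$ are independent of $x$, and $\mathbf EN=2\sigma^2$. If $\sigma>0$, then (2) and the Cauchy–Schwarz inequality give $\mathbf Ee^{R/(16\sigma)}\le K$. If $\sigma=0$, then $R=0$. In both cases,
$$\mathbf ER^2e^{15R}\le K\sigma^2.\tag{12}$$

Write $y=y_1\omega+y'$ with $y'\perp\omega$, and let $\tau=|y|$. Then
$$Q_A(g+y)=\lambda\bigl((x+y_1)^2-1\bigr)+Z+2\langle Dg,y'\rangle+\langle Dy',y'\rangle .$$
The sum of the last two terms is at most $2|Dg|^2+0.6|y'|^2$ in absolute value. Since $(x+y_1)^2+|y'|^2\le(|x|+\tau)^2$, we get
$$-1-R-0.6\tau^2\le Q_A(g+y)\le\lambda\bigl((|x|+\tau)^2-1\bigr)+N.$$

Put $\eta=\alpha N+2\min\{R,R^2\}$. Then $\eta\ge R-3$, $|\eta|\le3R$ and $\mathbf E(\eta\mid x)\le K\sigma^2$. We apply (11) with $m=N/\lambda$ to the upper bound for $Q_A(g+y)$. For the lower bound we use
$$e^{-b\tau}(1+R+0.6\tau^2)\le1+R+0.6(u(x)+1)\le\lambda u(x)+R-3.$$
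Together these give $Q_A^*(g)\le a+\eta$, where $a=\lambda u(x)\ge q/5$.

The derivative $\Phi'$ is locally Lipschitz, with $0\le\Phi'(s)\le qs_+^{q-1}$ and $\Phi''(s)\le q^2s_+^{q-2}$ almost everywhere. Also $(a+|\eta|)^{q-2}\le a^{q-2}e^{15R}$. Taylor's formula and (12) therefore yield
$$\mathbf E(\Phi(a+\eta)\mid x)\le\Phi(a)+K\sigma^2a^q.$$
Now use $\Phi(\lambda s)\le\lambda^q\Phi(s)$, inequality (9), and $\lambda^{q/2}\le e^{-q\sigma^2/4}$. We obtain
$$\mathbf E\Phi(Q_A^*(g))\le\lambda^q(1+K\sigma^2)M\le\lambda^{q/2}M=(1-d)M.$$

*Case $\sigma>10^{-3}$.* Fix absolute constants $\lambda_1,\lambda_2$ with $\sqrt{1-10^{-6}}<\lambda_1<\lambda_2<1$. Put
$$S=\max\bigl\{\sqrt{|Q_A(g)|/\lambda_1},\ |Ag|/\lambda_1\bigr\}.$$
By (2), $\mathbf Ee^{\beta S^2}\le K$ for an absolute constant $\beta>1/2$. Hence $P\{S>s\}\le KP\{|\xi|>s\}$ for all $s\ge0$. Since $|Q_A(g+y)|\le\lambda_1(S+|y|)^2$, we have $Q_A^*(g)\le\lambda_1(u(S)+1)\le\lambda_2u(S)$. Thus
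$$\mathbf E\Phi(Q_A^*(g))\le K\lambda_2^q\,\mathbf Eu^q(\xi)\le M/2.$$
This proves (10).

**Step 3. Two distance estimates.** Changing the signs of the matrices $A_t$ does not affect $F$. So we may define $\lambda_t,d_t,\omega_t$ as in Step 2. Put
$$w_t=\varphi(Q_{A_t}^*(g)),\qquad w_t^0=\varphi(u(\langle\omega_t,g\rangle)).$$

Fix $t$ and use the notation of Step 2. The choice $y=\operatorname{sign}(x)(r-|x|)_+\omega_t$ gives $Q_{A_t}^*(g)\ge\lambda_tu(x)+\alpha Z$. By Jensen's inequality,
$$\mathbf E(w_t\mid x)\ge\varphi(\lambda_tu(x))\ge w_t^0-d_tu^{q/2}(x).$$
Hence $\mathbf Ew_tw_t^0\ge(1-3d_t)M$ by (9). With (10), this gives
$$\mathbf E(w_t-w_t^0)^2\le6d_tM.\tag{13}$$

The Hermite expansion of the even function $\varphi\circ u$ has only even terms. Therefore $\operatorname{Cov}(w_t^0,w_s^0)\le\langle\omega_t,\omega_s\rangle^2\operatorname{Var}w_t^0$. Since $P\{w_t^0\ne0\}\le1/2$, we have $\operatorname{Var}w_t^0\ge M/2$. Consequently,
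$$\mathbf E(w_t^0-w_s^0)^2\ge\bigl(1-\langle\omega_t,\omega_s\rangle^2\bigr)M.\tag{14}$$

**Step 4. The upper estimate.** Let $p=q/(1+\theta)$ with $0\le\theta\le1$. In this step, norms are taken with respect to $\nu$. Clearly $F^*\le\|Q_{A_t}^*\|_p$. The Minkowski and Hölder inequalities give
$$\varphi(F^*(g))\le\|w\|_{2/(1+\theta)}\le\|w\|_1^\theta\|w\|_2^{1-\theta}.$$
Therefore
$$\Phi(F^*(g))\le\theta\|w\|_1^2+(1-\theta)\|w\|_2^2=\int w_t^2\,d\nu-\frac\theta2\iint(w_t-w_s)^2\,d\nu\,d\nu.\tag{15}$$
Define
$$\Delta=\int d_t\,d\nu+\frac1M\iint\mathbf E(w_t-w_s)^2\,d\nu\,d\nu .$$
From (10) and (15) we get
$$\mathbf E\Phi(F^*(g))\le(1-\theta\Delta/2)M.\tag{16}$$

By (13), $\iint\mathbf E(w_t-w_s^0)^2d\nu\,d\nu\le12\Delta M$. Fix an index $s$ such that
$$\int\mathbf E(w_t-w_s^0)^2\,d\nu(t)\le12\Delta M.\tag{17}$$
From now on $\omega=\omega_s$ and $x=\langle\omega,g\rangle$. Since $w_s^0=0$ for $|x|\le r/2$, inequalities (15) and (17) imply
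$$\mathbf E[\Phi(F^*(g));\ |x|\le r/2]\le12\Delta M.\tag{18}$$

Put $\kappa_t=1-\langle\omega_t,\omega\rangle^2$. By (13), (14) and (17), $\int\kappa_t\,d\nu\le36\Delta$. Also $\langle A_t\omega,\omega\rangle\ge\lambda_t(1-2\kappa_t)\ge1-d_t-2\kappa_t$. Hence
$$1-73\Delta\le\bar a:=\int\langle A_t\omega,\omega\rangle\,d\nu\le1.\tag{19}$$

**Step 5. The lower estimate and the proof of (5).** Choose
$$q=v/2-L\sqrt v,\qquad\theta=4000L/\sqrt v,\qquad p_v=q/(1+\theta).$$
Then $2p_v\ge v-4002L\sqrt v$. If $K_0$ is large enough, the condition in (5) forces $v$ to be large and $p\le p_v$. Indeed, $p>p_v\ge v/4$ would give
$$2p+K_0\sqrt{p\ln(2p)}>v-4002L\sqrt v+K_0\sqrt{(v/4)\ln(v/2)}>v.$$
Since $F$ is nondecreasing in $p$, we may assume that $p=p_v$.

Suppose that $\gamma(U)\ge G(v)$. Put $\psi(\tau)=\Phi(ve^{-b\tau})$ and $\Psi=(\Phi-\Phi(v))_+$. We have $F^*\ge F$ and $F^*(z)\ge ve^{-b\operatorname{dist}(z,U)}$. Considering $g\in U$ and $g\notin U$ separately, we obtain
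$$\Phi(F^*(g))\ge\psi(\operatorname{dist}(g,U))+\Psi(F(g)).\tag{20}$$
The formula for $u$ gives the matching identity
$$M=\mathbf E\psi((r-|x|)_+)+\mathbf E\Psi(|x^2-1|).\tag{21}$$

We compare the first terms of (20) and (21). The function $\psi$ is nonincreasing and vanishes on $[3L,\infty)$. Integrate the inequality of Lemma 2 against $-\psi'(\tau)\,d\tau$ over $(0,3L)$, and bound the last term using (20) and (18). This gives
$$\mathbf E\psi((r-|x|)_+)\le\mathbf E\psi(\operatorname{dist}(g,U))+\frac{936L}r\Delta M.\tag{22}$$

Next we compare the second terms. We have $F\ge|\int Q_{A_t}d\nu|$ and $\mathbf E(\int Q_{A_t}(g)\,d\nu\mid x)=\bar a(x^2-1)$. Since $\Psi$ is convex and nondecreasing,
$$\mathbf E\Psi(F(g))\ge\mathbf E\Psi(|\bar a|\,|x^2-1|).$$
For $y\ge0$ we have $\Psi(y)-\Psi(|\bar a|y)\le(1-|\bar a|)\,qy^q\mathbf 1_{\{y>v\}}$. Our choice of $q$ gives $r-c\ge2L$. By (9) and (19),
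$$\mathbf E\Psi(|x^2-1|)\le\mathbf E\Psi(F(g))+\frac{73}v\Delta M.\tag{23}$$

Combining (20)–(23) with (16), we arrive at
$$1-\frac{1000L}{\sqrt v}\Delta\le\frac{\mathbf E\Phi(F^*(g))}M\le1-\frac{2000L}{\sqrt v}\Delta .$$
Thus $\Delta=0$. By (19), $\langle A_t\omega,\omega\rangle=1$ for every $t$, so $A_t=\omega\omega^{\mathsf T}$ and $\gamma(U)=G(v)$. Hence $\gamma(U)$ never exceeds $G(v)$, and (5) is proved.

**Step 6. Proof of (6).** We may assume that $p=q=v/2$. Then $c=r$ and $\theta=0$. By (16) and (9), $\mathbf E\Phi(F^*(g))\le2B$.

Suppose that $\gamma(U)>3G(v)=6H(r)$, and put $r'=r-3/(2r)$. Since $H(r')/H(r)\to e^{3/2}<6$, we have $\gamma(U)\ge H(r')$. Inequality (20) also holds for the present $q$. Together with Theorem 1 and (8), it gives
$$\begin{aligned}\mathbf E\Phi(F^*(g))&\ge\mathbf E\psi((r'-\xi)_+)\\&\ge(1-e^{-c/2})^2\,\mathbf E\bigl[v^qe^{c(\xi-r')};\ r'-3L+1\le\xi\le r'\bigr]=\Bigl(\frac{e^{3/2}}2-o(1)\Bigr)B.\end{aligned}$$
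This is a contradiction, because $e^{3/2}>4$.

**Step 7. Proof of (7).** For even $k\ge p$, Jensen's inequality and (3) give $\mathbf EF^k(g)\le m_k$. Markov's inequality then yields the first bound for all $v>0$.

Let $v\ge2p$, and take the even number $k\in[v/2,v/2+2)$. If $2\le v\le4$, then $k=2$ and $m_2v^{-2}=2v^{-2}\le2e^{-v/2}$.

If $v>4$, then $k\ge4$. On $(0,\infty)$ the density of $\xi^2-1$ is at most $e^{-1/2}$ times that of $\xi^2$. By Stirling's formula,
$$m_k\le1+e^{-1/2}(2k-1)!!\le1+\sqrt{2/e}\,(2k/e)^k\le0.88\,(2k/e)^k.$$
The function $e^{v/2}v^{-k}$ decreases on $[2k-4,2k]$. Therefore
$$m_kv^{-k}e^{v/2}\le0.88\,e^{-2}\Bigl(\frac k{k-2}\Bigr)^k\le0.88\cdot16e^{-2}<2.\qquad∎$$

The next theorem shows that (5) cannot start much earlier.

**Theorem 3.** *For every $p\ge3$ there is a square Gaussian process with $\pi_p(2p-3)>G(2p-3)$.*

*Proof.* Let $\mu$ be the uniform probability on $\{1,2\}$, and let $Y(i)=\xi_i^2-1$ with independent standard normal $\xi_i$. Put $v=2p-3$ and $v'=2^{1/p}v$. Then
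$$\pi_p(v)\ge P\{\max_iY(i)>v'\}=2G(v')\bigl(1-G(v')/2\bigr).$$
Shifting the density $(2\pi(y+1))^{-1/2}e^{-(y+1)/2}$ of $\xi^2-1$ by $v'-v$, we get
$$G(v')\ge2^{-1/(2p)}e^{-(v'-v)/2}G(v).$$
The inequality $e^a-1\le a/(1-a/2)$ with $a=(\ln2)/p$ gives $(v'-v)/2\le(1-1.15/p)\ln2$. Also $G(v')/2\le e^{1-p}/2\le0.21/p$. Hence
$$\frac{\pi_p(v)}{G(v)}\ge2^{0.65/p}\Bigl(1-\frac{0.21}p\Bigr)\ge\Bigl(1+\frac{0.45}p\Bigr)\Bigl(1-\frac{0.21}p\Bigr)>1.\qquad∎$$

**Remark 1.** The range $v\ge2p$ contains the range of (1), and (7) is smaller than (1) by a factor of at least $\sqrt{1+v}$. By (6) and (7), $G(v)\le\sup_Y\pi_p(v)\le KG(v)$ throughout this range, with an absolute constant $K$.

**Remark 2.** We have not computed $K_0$ and $v_0$, and the values supplied by the proof are large. For $p\ge3$, the smallest level from which $\pi_p\le G$ always holds lies between $2p-3$ and $2p+K_0\sqrt{p\ln(2p)}$. Its exact value is not determined here.

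## 4 A criterion for testing hypotheses about the covariance function

Let $X$ be a measurable centered stationary Gaussian process with continuous covariance function $\rho$, $\rho(0)>0$. Suppose that $X$ is observed on $[0,T+T_0]$.

**Theorem 4.** *Let $p\ge1$ and*
$$C_p=\int_0^{T_0}\Bigl(\frac2{T^2}\int_0^T(T-s)\bigl(\rho^2(s)+\rho(s+\tau)\rho(s-\tau)\bigr)\,ds\Bigr)^{p/2}d\tau .$$
*Then the probability*
$$P\Bigl\{\int_0^{T_0}|\hat\rho(\tau)-\rho(\tau)|^p\,d\tau>C_p\bigl(v/\sqrt2\bigr)^p\Bigr\}$$
*satisfies the bounds (5)–(7) in the ranges stated in Theorem 2.*

*Proof.* The process $\hat\rho-\rho$ is measurable, and it is square Gaussian by [5, Chapter 6, Lemma 3.1]. By the Isserlis formula, its variance at $\tau$ is the expression raised to the power $p/2$ in $C_p$; see [9, Section 4]. It remains to apply Theorem 2. ∎

Let $\mathbb H$ be the hypothesis that the covariance function of $X$ equals $\rho$ on $[0,T+T_0]$, and let $0<\delta<1$. If $\delta\le G\bigl(2p+K_0\sqrt{p\ln(2p)}\bigr)$, define $v_\delta$ by $G(v_\delta)=\delta$. Thus $1+v_\delta$ is the upper $\delta$-quantile of $\chi_1^2$. Otherwise put
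$$v_\delta=\min_{k\ge p,\ k\text{ even}}(m_k/\delta)^{1/k}.\tag{24}$$

**Criterion 1.** Reject $\mathbb H$ if and only if
$$\int_0^{T_0}|\hat\rho(\tau)-\rho(\tau)|^p\,d\tau>C_p\bigl(v_\delta/\sqrt2\bigr)^p.$$

By Theorem 4, the probability of rejecting a true hypothesis is at most $\delta$. The explicit choice (24) is valid for every $\delta$.

**Remark 3.** In the first case, $v_\delta$ is the smallest value valid for all square Gaussian processes, although a particular correlogram may admit a smaller one. For fixed $p$ and $\delta\to0$,
$$v_\delta=2\ln(1/\delta)-\ln\ln(1/\delta)+O(1),$$
whereas (1) leads to $2\ln(1/\delta)+\ln\ln(1/\delta)+O(1)$.

**Example 1.** Let $p=2$ and $\delta=0.05$. Inequality (1) gives a critical value of about $47.6\,C_2$. Since $m_4=60$, the elementary choice (24) already reduces it to about $17.3\,C_2$.
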